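# The exact accuracy barrier for strongly monotone regularized equilibrium problems on prox-regular sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularized multivalued equilibrium problem on a closed uniformly $r$-prox-regular subset of a Hilbert space. The data are continuous, and the bifunction is $\mu$-strongly monotone, and convex and $M$-Lipschitz in its second argument. We prove that the infimum of the residual is at most $\sqrt{(M^2-\mu^2r^2)_+}$, that this bound is sharp, and that a solution exists when $\mu r\ge M$. For variational inequalities whose operator is $\mu$-strongly monotone, $L$-Lipschitz and bounded by $M$, the sharp bound is
$$\omega=M\sqrt{\big(1-\mu^2\max\{r/M,\,1/L\}^2\big)_+}.$$
This number is also the exact worst-case limit of efficient computation. For fixed parameters, the projection method approaches it at a dimension-free rate, and a cutting plane method in $\mathbb R^d$ comes within $\varepsilon$ of it with $O(d^2\log(1/\varepsilon))$ oracle calls. If $\omega>0$, any fixed smaller residual can require exponentially many projections, even for a known linear operator on a contractible set with exactly one solution. On a sphere, with the operator given by a program, reaching such a residual is NP-hard even when a solution is promised.

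*2020 Mathematics Subject Classification:* 47J20; 47J25; 49J52; 65K15; 68Q17

*Keywords:* regularized nonconvex equilibrium problems, prox-regularity, strong monotonicity, projection methods, oracle complexity, hardness of approximation

## 1. INTRODUCTION

Equilibrium problems place variational inequalities, saddle point problems and Nash games in one framework. On a closed convex set, a strongly monotone Lipschitz variational inequality has a unique solution, and the projection method finds it. Much work has gone into extending this theory to uniformly prox-regular sets [7, 16], a class that contains spheres and all compact smooth submanifolds of $\mathbb R^d$.

Iterative methods in this setting were studied by Bounkhel, Tadj and Hamdi [4] and by Bounkhel and Al-Senan [3], under strong monotonicity and further conditions on the constants. For the corresponding dynamics, Wadippuli, Gudoshnikov and Makarenkov [18] obtained global stability when the modulus of monotonicity dominates the size of the operator divided by the radius of prox-regularity. Noor [15] introduced multivalued regularized equilibrium problems and asserted convergence under much weaker monotonicity. The paper [19], which is our starting point, found errors in his proofs. Its last convergence theorem assumes that a solution exists, and the argument uses a condition implying strong monotonicity with modulus $1/r$.

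This raises a basic question: is such a modulus needed by every algorithm, and what can be achieved without it? Hardness theorems are known for Brouwer fixed points [12] and for nonmonotone min-max problems on convex sets [8]. They do not determine the accuracy attainable for monotone problems on nonconvex sets, and we know of no earlier result that does.

The purpose of this paper is to determine that accuracy. Consider variational inequalities on closed uniformly $r$-prox-regular sets, with an operator that is $\mu$-strongly monotone, $L$-Lipschitz and bounded by $M$ on the set. Put
$$\omega=M\sqrt{\big(1-\mu^2\max\{r/M,\,1/L\}^2\big)_+}.\tag{1.1}$$
For fixed parameters with $0<\mu\le L$, we prove the following.

1. A point with squared residual at most $\omega^2+\varepsilon M^2$ is found by the projection method in $O(\varepsilon^{-2}\log(8/\varepsilon))$ steps in any Hilbert space (Theorem 2). In $\mathbb R^d$, $O(d^2\log(8/\varepsilon))$ projections and operator evaluations suffice (Theorem 3).
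2. If $0<\varepsilon M^2<\omega^2$, then squared residual below $\omega^2-\varepsilon M^2$ requires $\Omega(e^{\varepsilon(d-2)/2})$ projections in the worst case. This holds for randomized algorithms, a known linear operator, and contractible sets on which the solution is unique (Theorem 4).
3. If $\omega>0$, reaching any fixed residual below $\omega$ is NP-hard for solvable problems on a sphere, when the operator is given by a program (Theorem 5).

Thus the elementary projection method already gives the best accuracy that a polynomial oracle method can guarantee on this class.

Section 3 treats general multivalued equilibrium problems whose bifunction is convex and Lipschitz in its second argument. It gives the sharp residual bound and proves solvability at the modulus used in [19] (Theorem 1). Sections 4 and 5 contain the algorithms and the lower bounds.

## 2. NOTATIONS AND PRELIMINARIES

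Let $\mathcal H$ be a real Hilbert space and $K\subset\mathcal H$ a nonempty closed set. We write $d_K(x)$ for the distance from $x$ to $K$, $P_K(x)$ for the set of nearest points, and $t_+=\max\{t,0\}$.

**Definition 1.** The proximal normal cone $N_K(u)$ at $u\in K$ consists of the vectors $w$ such that $u\in P_K(u+tw)$ for some $t>0$.

**Definition 2** ([7, 16]). The set $K$ is uniformly $r$-prox-regular if
$$\langle w,v-u\rangle\le\frac{\|w\|}{2r}\|v-u\|^2\qquad(u,v\in K,\ w\in N_K(u)).\tag{2.1}$$

We call $b$ a *velocity* of $K$ at $u$ if $b=c'(0)$ for a curve $c:[0,t_0)\to K$ with $c(0)=u$. For any closed $K$, a velocity satisfies $\langle w,b\rangle\le0$ for all $w\in N_K(u)$.

**Lemma 1** ([6, Chapter 1], [16]). *The points having a nearest point in $K$ are dense in $\mathcal H$. If $K$ is uniformly $r$-prox-regular, every $x$ with $d_K(x)<r$ has exactly one nearest point.*

We also use four standard results.

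**Lemma 2.**

(a) *(Kirszbraun [14].) A Lipschitz map from a subset of $\mathcal H$ into $\mathcal H$ extends to $\mathcal H$ with the same constant.*

(b) *([10].) If an ellipsoid in $\mathbb R^d$ is halved by a hyperplane through its center, each half lies in an explicitly computable ellipsoid whose volume is at most $e^{-1/(2d+2)}$ times the original volume.*

(c) *([2].) If $e$ is uniform on the unit sphere of $\mathbb R^m$, $y\in\mathbb R^m$ and $0<\delta<1$, then $\mathbb P(\langle y,e\rangle>\delta\|y\|)\le \exp(-m\delta^2/2)$.*

(d) *([11, 17].) Let $p$ be prime, $E\subset\mathbb F_p^2$ and $t>\sqrt{n|E|}$. All polynomials of degree at most $n$ whose graphs contain at least $t$ points of $E$ can be listed deterministically in time polynomial in $n$ and $p$.*

## 3. REGULARIZED MULTIVALUED NONCONVEX EQUILIBRIUM PROBLEMS

Let $K$ be uniformly $r$-prox-regular with $0<r<\infty$. Let $T$ assign to each $u\in K$ a nonempty compact set $T(u)\subset\mathcal H$, and let $F:T(K)\times\mathcal H\to\mathbb R$. For constants $M,\mu>0$ we assume:

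- **(H1)** For $\xi\in T(u)$, the function $F(\xi,\cdot)$ is convex and $M$-Lipschitz, and $F(\xi,u)=0$.
- **(H2)** $F(\xi,v)+F(\zeta,u)\le-\mu\|u-v\|^2$ whenever $\xi\in T(u)$ and $\zeta\in T(v)$.
- **(H3)** $T$ is continuous in the Hausdorff metric, and $F$ is continuous in its first argument.

Put $\gamma=M/(2r)$. The problem is to find $u\in K$ and $\xi\in T(u)$ such that
$$F(\xi,v)+\gamma\|v-u\|^2\ge0\qquad\forall v\in K.\tag{3.1}$$
For $M=1$ this is problem (3.19) of [19], with the map $g$ there equal to the identity. The variational inequality for an operator $A:K\to\mathcal H$ is the case
$$T(u)=\{u\},\qquad F(\xi,v)=\langle A\xi,v-\xi\rangle.\tag{3.2}$$

**Definition 3.** The *defect* $\Delta(u,\xi)$ is the least $\eta\ge0$ such that
$$F(\xi,v)+\gamma\|v-u\|^2+\eta\|v-u\|\ge0\qquad\forall v\in K.$$
The *residual* is
$$\operatorname{res}(u,\xi)=\inf\{\|a+w\|:\ a\in\partial F(\xi,\cdot)(u),\ w\in N_K(u)\}.$$
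In the case (3.2) we omit $\xi$.

A pair solves (3.1) exactly when its defect is zero. We prove upper bounds for the residual and lower bounds for the defect. By the next lemma, each bound then holds for both.

**Lemma 3.** *Under (H1), $\Delta(u,\xi)\le\operatorname{res}(u,\xi)$. In the case (3.2), every nonzero velocity $b$ at $u$ satisfies*
$$\Delta(u)\ge-\langle Au,b\rangle/\|b\|,\tag{3.3}$$
*whatever the value of $\gamma$.*

*Proof.* Given $a$ and $w$, let $w'$ be the projection of $-a$ onto the ray $\mathbb R_+w$. Then $\|w'\|\le M$ and $\|a+w'\|\le\|a+w\|$. By (2.1),
$$F(\xi,v)\ge\langle a+w',v-u\rangle-\langle w',v-u\rangle\ge-\|a+w\|\|v-u\|-\gamma\|v-u\|^2.$$
This proves the first assertion. For (3.3), put $v=c(t)$ in Definition 3, divide by $t$, and let $t\downarrow0$. ∎

Dividing lengths by $r$ and values of $F$ by $Mr$ gives a problem with
$$M=r=1,\qquad\gamma=\tfrac12.\tag{3.4}$$
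This replaces $\mu$ by $\mu r/M$ and a Lipschitz constant $L$ of $A$ by $Lr/M$. Defects and residuals are divided by $M$.

The next proposition produces a point, not necessarily in $K$, that acts as the mean of a mixed equilibrium. Its proof applies the finite intersection argument of monotone extension theory [9] after lifting $K$ to a paraboloid.

**Proposition 1.** *Assume (H1), (H2) and (3.4). There are $z\in\mathcal H$ and $\sigma\ge d_K(z)$ such that, for all $u\in K$ and $\xi\in T(u)$,*
$$F(\xi,z)\le-\frac\mu2\big(\sigma^2+\|z-u\|^2\big).\tag{3.5}$$
*Moreover, $\|z-u\|\le2/\mu$, and*
$$\langle a+w,z-u\rangle\le0\quad\text{if } a\in\partial F(\xi,\cdot)(u),\ w\in N_K(u),\ \|w\|\le\mu.\tag{3.6}$$

*Proof.* Let $\mathcal C$ be the closed convex hull of $\{(v,\|v\|^2):v\in K\}$ in $\mathcal H\times\mathbb R$. Every $(z,c)\in\mathcal C$ satisfies $\sigma^2:=c-\|z\|^2\ge0$. For $u\in\mathcal H$, consider the continuous affine function
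$$Q_u(z,c)=c-2\langle z,u\rangle+\|u\|^2=\sigma^2+\|z-u\|^2.$$
It equals $\|v-u\|^2$ at $(v,\|v\|^2)$. Hence $Q_u\ge d_K(u)^2$ on $\mathcal C$, and taking $u=z$ gives $\sigma\ge d_K(z)$. In the same way, (2.1) extends to all of $\mathcal C$:
$$\langle w,z-u\rangle\le\tfrac12\|w\|\,Q_u(z,c)\qquad(u\in K,\ w\in N_K(u)).\tag{3.7}$$

For $\xi\in T(u)$ let
$$\mathcal C(u,\xi)=\{(z,c)\in\mathcal C:\ F(\xi,z)+\tfrac\mu2Q_u(z,c)\le0\}.$$
This set is closed and convex. By (H1), its points satisfy
$$\tfrac\mu2\big(\sigma^2+\|z-u\|^2\big)\le\|z-u\|.\tag{3.8}$$
It is therefore bounded, and so weakly compact.

Given finitely many pairs $(u_i,\xi_i)$, put $B_{ij}=F(\xi_i,u_j)+\frac\mu2\|u_i-u_j\|^2$. By (H2), $\pi^{\mathsf T}B\pi\le0$ for every probability vector $\pi$. The minimax theorem then gives a probability vector $\lambda$ with $B\lambda\le0$ componentwise. By convexity of $F(\xi_i,\cdot)$, the point $\sum_j\lambda_j(u_j,\|u_j\|^2)$ lies in every $\mathcal C(u_i,\xi_i)$.

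Thus all the sets $\mathcal C(u,\xi)$ have a common point, which proves (3.5). The distance bound follows from (3.8). Finally, (3.6) follows from (3.5), (3.7) and $\langle a,z-u\rangle\le F(\xi,z)$. ∎

**Theorem 1.** *Under (H1)–(H3),*
$$\inf_{u\in K,\ \xi\in T(u)}\operatorname{res}(u,\xi)\le\sqrt{(M^2-\mu^2r^2)_+}.\tag{3.9}$$
*If $K$ is weakly closed, or if $\mu r\ge M$, some pair has residual at most the right-hand side. In particular, (3.1) has a solution whenever $\mu r\ge M$.*

*Proof.* We normalize by (3.4) and replace $\mu$ by $\min\{\mu,1\}$. Let $z$ and $\sigma$ be as in Proposition 1.

*Case 1: $z\in K$.* Fix $\xi\in T(z)$. We show that $\operatorname{res}(z,\xi)=0$.

Let $v\in K$. For small $t>0$ put $z_t=(1-t)z+tv$, $p_t=P_K(z_t)$ and $d_t=\|z_t-p_t\|\le t\|v-z\|$. Apply (2.1) to the normal $z_t-p_t$ and the points $z,v$, with weights $1-t,t$. This gives
$$d_t\le\tfrac12\big(d_t^2+t(1-t)\|v-z\|^2\big)\le\tfrac t2\|v-z\|^2.$$
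Since $p_t\to z$, we can choose $\xi_t\in T(p_t)$ with $\xi_t\to\xi$. By (3.5), $F(\xi_t,z)\le0$. Therefore
$$0=F(\xi_t,p_t)\le F(\xi_t,z_t)+d_t\le t\big(F(\xi_t,v)+\tfrac12\|v-z\|^2\big).$$
Dividing by $t$ and letting $t\downarrow0$ shows that $(z,\xi)$ solves (3.1).

For $0<t<1$ and a unit vector $b$, now put $v_t=P_K(z+tb)$ and $w_t=(z+tb-v_t)/t$. Then $\|w_t\|\le1$ and $\|v_t-z\|\le2t$. By (2.1) at $v_t$, we have $\|w_t\|^2\le\langle w_t,b\rangle+2t$. Passing to the limit in (2.1) also shows that every weak cluster point $w$ of $w_t$ satisfies $\langle w,v-z\rangle\le\frac12\|v-z\|^2$ on $K$, and so belongs to $N_K(z)$.

Consequently, if $b$ lies in the polar cone of $N_K(z)$, then $w_t\to0$. Inserting $v_t$ in (3.1) shows that the directional derivative of $F(\xi,\cdot)$ at $z$ along every such $b$ is nonnegative. Hence the convex set $\partial F(\xi,\cdot)(z)+N_K(z)$ cannot be strictly separated from $0$, and $\operatorname{res}(z,\xi)=0$.

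*Case 2: $z\notin K$.* Let $z'$ satisfy $\|z'-z\|\le d_K(z)/2$ and have a nearest point $p\in K$. Take any $\xi\in T(p)$ and $a\in\partial F(\xi,\cdot)(p)$, and put
$$\nu=\frac{z'-p}{\|z'-p\|},\qquad h=a+\mu\nu.$$
Then $\|h\|\le2$ and
$$\|h\|^2=\|a\|^2-\mu^2+2\mu\langle h,\nu\rangle.\tag{3.10}$$
By (3.6), $\|z'-p\|\langle h,\nu\rangle\le\langle h,z'-z\rangle\le2\|z'-z\|$. Hence
$$\operatorname{res}(p,\xi)^2\le1-\mu^2+8\|z'-z\|/d_K(z).$$
Lemma 1 allows $z'\to z$, which proves (3.9).

For the second assertion it is enough that $z$ itself has a nearest point. This is so if $K$ is weakly closed or $d_K(z)<1$. In the remaining case, $\mu=1$ and $\sigma\ge d_K(z)\ge1$. Then (3.8) forces $\|z-u\|=1$ for all $u\in K$, so every point of $K$ is nearest to $z$. ∎

**Example 1.** Let $R\ge r$ and $\mu R<M$. Let $K\subset\mathbb R^2$ be the circle of radius $R$ about the origin, let $J$ be rotation by a right angle, and put
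$$A=\mu I+\theta J,\qquad\theta=\sqrt{M^2/R^2-\mu^2}.$$
This operator is $\mu$-strongly monotone and $(M/R)$-Lipschitz, and $\|Au\|=M$ on $K$. Taking $b=-Ju$ in (3.3) gives $\Delta(u)\ge\sqrt{M^2-\mu^2R^2}$ at every point. The choice $R=r$ shows that (3.9) is sharp. When $\omega>0$, the choice $R=\max\{r,M/L\}$ gives the value (1.1).

**Remark 1.** The condition used in the proof of [19, Proposition 2] implies (H2) with $\mu=1/r$. Thus, when $g$ is the identity and (H1) holds with $M=1$, the solvability hypothesis of [19, Theorem 5] follows from that condition. Example 1 shows that no smaller modulus in (H2) guarantees a solution.

## 4. ITERATIVE METHODS AND CONVERGENCE ANALYSIS

**Definition 4.** The class $\mathcal V(\mu,L,M,r)$ consists of the problems (3.1)–(3.2) in which $K$ is closed and uniformly $r$-prox-regular and, for all $u,v\in K$,
$$\langle Au-Av,u-v\rangle\ge\mu\|u-v\|^2,\qquad\|Au-Av\|\le L\|u-v\|,\qquad\|Au\|\le M.$$

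Throughout this section we normalize by (3.4) and assume $0<\mu\le\min\{1,L\}$. A modulus larger than $1$ may be replaced by $1$ without changing $\omega$. We put $\Lambda=\max\{1,L\}$. Formula (1.1) becomes
$$\omega^2=1-\mu^2\quad(L\ge1),\qquad\qquad\omega^2=1-\mu^2/L^2\quad(L<1).$$

For given $u\in K$, consider the auxiliary problem of minimizing $\rho\langle Au,v-u\rangle+\frac12\|v-u\|^2$ over $v\in K$. By Lemma 1 it has a unique solution when $0<\rho<1$. Iterating gives the classical projection method.

**Algorithm 1.** Given $u_0\in K$ and $\rho\in(0,1)$, compute
$$u_{n+1}=P_K(u_n-\rho Au_n),\qquad n=0,1,2,\dots$$

We use the notation
$$x_n=u_n-\rho Au_n,\qquad w_n=\frac{x_n-u_{n+1}}\rho\in N_K(u_{n+1}),\qquad g_n=\frac{u_n-u_{n+1}}\rho=Au_n+w_n,$$
and put $m_n=\|w_n\|$ and $s_n=\|g_n\|$.

The next proposition contains the mechanism behind the method. A long step forces a small normal reaction, and a small normal reaction makes the steps contract.

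**Proposition 2.** *For Algorithm 1 we have $m_n\le1$, $s_n\le2$, $\langle g_n,w_n\rangle\le2\rho$, and*
$$m_n^2+s_n^2\le1+4\rho,\tag{4.1}$$
$$\operatorname{res}(u_{n+1})\le\|Au_{n+1}+w_n\|\le(1+\rho L)s_n,\tag{4.2}$$
$$\Big(1-\rho\,\frac{m_n+m_{n-1}}2\Big)s_n\le\Big(1-\rho\mu+\frac{\rho^2L^2}2\Big)s_{n-1}\qquad(n\ge1).\tag{4.3}$$

*Proof.* We have $\rho m_n=d_K(x_n)\le\rho$, so $m_n\le1$ and $s_n\le2$. By (2.1), $\langle g_n,w_n\rangle\le\rho m_ns_n^2/2\le2\rho$. Expanding $\|g_n-w_n\|^2=\|Au_n\|^2\le1$ gives (4.1). Lipschitz continuity gives (4.2).

Two applications of (2.1) yield
$$\langle x_n-x_{n-1},u_{n+1}-u_n\rangle\ge\Big(1-\rho\,\frac{m_n+m_{n-1}}2\Big)\|u_{n+1}-u_n\|^2.$$
On the other hand,
$$\|x_n-x_{n-1}\|^2\le(1-2\rho\mu+\rho^2L^2)\|u_n-u_{n-1}\|^2.$$
Now (4.3) follows from the Cauchy–Schwarz inequality and $\sqrt{1+t}\le1+t/2$. ∎

When $L<1$, we instead compare $A$ with the gradient of a quadratic function.

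**Lemma 4.** *If $L<1$, there is $z\in\mathcal H$ such that $\|Au-\mu(u-z)\|\le\omega$ for all $u\in K$. In particular, $\|u-z\|\le2/\mu$ on $K$.*

*Proof.* The operator $A$ is injective, and
$$\|(Au-Av)-\mu(u-v)\|^2\le\|Au-Av\|^2-\mu^2\|u-v\|^2\le\omega^2\|Au-Av\|^2.$$
By Lemma 2(a), the map $Au\mapsto Au-\mu u$ has an $\omega$-Lipschitz extension $G$ to $\mathcal H$. Take $z=-G(0)/\mu$ and use $\|Au\|\le1$. ∎

**Theorem 2.** *Consider a problem in $\mathcal V(\mu,L,1,1)$ with $0<\mu\le\min\{1,L\}$, in any Hilbert space. Let $0<\varepsilon\le1$ and $0<\rho\le\varepsilon/(32\Lambda^2)$. From any $u_0\in K$, Algorithm 1 satisfies*
$$\operatorname{res}(u_{n+1})^2\le\omega^2+\varepsilon$$

(a) *for every $n\ge\frac3{\rho\varepsilon}\log\frac8\varepsilon$, if $L\ge1$;*

(b) *for some $n\le\frac{16}{\mu\rho\varepsilon}$, if $L<1$.*

*Proof.* Call an index $n$ *long* if $s_n^2>\omega^2+\varepsilon/2$, and *short* otherwise. Since $\rho\Lambda\le\varepsilon/32$,
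$$(1+2\rho)^2(1+\rho L)^2\big(\omega^2+\tfrac\varepsilon2\big)\le\big(1+\tfrac\varepsilon4\big)\big(\omega^2+\tfrac\varepsilon2\big)\le\omega^2+\varepsilon.\tag{4.4}$$

(a) If $n$ is long, (4.1) gives $m_n^2<\mu^2-3\varepsilon/8$. As $\mu+m_n\le2$,
$$m_n<\mu-3\varepsilon/16.\tag{4.5}$$
We also have $\rho L^2/2\le\varepsilon/64$. Thus (4.3) gives
$$s_n\le(1-\rho\varepsilon/6)s_{n-1}\quad\text{if $n-1$ and $n$ are both long}.$$
For every $n\ge1$ it gives
$$s_n\le\frac{1+\rho/64}{1-\rho}\,s_{n-1}\le(1+2\rho)s_{n-1}.$$

If $0,\dots,n$ are all long, then $\varepsilon/2<s_n^2\le4e^{-n\rho\varepsilon/3}$. This is impossible for $n$ in the stated range. Let $j\le n$ be the last short index. Either $j=n$, or $s_n\le s_{j+1}\le(1+2\rho)s_j$. In both cases $s_n^2\le(1+2\rho)^2(\omega^2+\varepsilon/2)$. Now apply (4.2) and (4.4).

(b) Take $z$ from Lemma 4 and put $\varphi(u)=\frac\mu2\|u-z\|^2$, so that $0\le\varphi\le2/\mu$ on $K$. Since $\langle Au_n,g_n\rangle\ge s_n^2-2\rho$,
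$$\varphi(u_{n+1})-\varphi(u_n)=-\rho\mu\langle u_n-z,g_n\rangle+\tfrac\mu2\rho^2s_n^2\le-\rho\big(s_n(s_n-\omega)-4\rho\big).$$
For a long index, $s_n(s_n-\omega)\ge(s_n^2-\omega^2)/2>\varepsilon/4$, so $\varphi$ decreases by at least $\rho\varepsilon/8$. Hence some $n\le16/(\mu\rho\varepsilon)$ is short. Again apply (4.2) and (4.4). ∎

Together with Example 1, this shows that $\omega$ is the sharp bound for $\inf_K\operatorname{res}$ on $\mathcal V(\mu,L,M,r)$ in dimension at least two.

**Remark 2.** Part (a) also covers smooth multivalued problems. Assume (H1), (H2) and (3.4), with $\mu\le1$. Let $T$ be $\delta$-Lipschitz in the Hausdorff metric. Suppose that the gradient $\nabla F$ in the second argument exists and satisfies
$$\|\nabla F(\xi,u)-\nabla F(\zeta,v)\|\le\ell(\|\xi-\zeta\|+\|u-v\|).$$
Replace $Au_n$ by $\nabla F(\xi_n,u_n)$, where $\xi_n\in T(u_n)$ is chosen by Nadler's rule, as in [15, 19], so that $\|\xi_{n+1}-\xi_n\|\le\delta\|u_{n+1}-u_n\|$. These gradients have norm at most $1$ and are $\mu$-strongly monotone by (H1) and (H2). The proofs of Proposition 2 and Theorem 2(a) compare only consecutive iterates. They therefore apply with $L=\max\{1,\ell(1+\delta)\}$.

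In finite dimension the dependence on $\varepsilon$, $\mu$ and $L$ can be made logarithmic. We apply the ellipsoid method to the point $z$, although $z$ need not be feasible. The device of taking an extragradient step to obtain a strict cut comes from Anagnostides, Farina, Sandholm and Zhang [1], who work on convex sets.

**Algorithm 2.** Let $\mathcal H=\mathbb R^d$ with $d\ge2$, let $u_0\in K$, and let $0<\varepsilon\le1$. Put $\rho=\varepsilon/(32\Lambda)$ and $t_0=\rho\varepsilon/8$. Start with the ball of radius $3/\mu$ about $u_0$.

At the center $x$ of the current ellipsoid, choose $p\in P_K(x)$ and put $t=\|x-p\|$. Define $u$ and $h$ as follows.

1. If $L<1$, put $u=p$ and $h=Ap+\mu(x-p)$.
2. If $L\ge1$ and $t\ge t_0$, put $u=p$ and $h=Ap+\mu(x-p)/t$.
3. If $L\ge1$ and $t<t_0$, put $u=P_K(p-\rho Ap)$ and $h=Au+w$, where $w=(p-\rho Ap-u)/\rho$.

If $\|h\|^2\le\omega^2+\varepsilon$, return $u$. Otherwise keep the half of the ellipsoid on which $\langle h,\cdot-x\rangle\le0$, enclose it by Lemma 2(b), and repeat.

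**Theorem 3.** *For a problem in $\mathcal V(\mu,L,1,1)$ in $\mathbb R^d$ with $0<\mu\le\min\{1,L\}$, Algorithm 2 returns $u\in K$ with $\operatorname{res}(u)^2\le\omega^2+\varepsilon$ after at most*
$$1+2d(d+1)\log\frac{3072\,\Lambda}{\mu\varepsilon^3}$$
*iterations. Each iteration uses at most two exact projections and two evaluations of $A$.*

*Proof.* In every case $h\in Au+N_K(u)$, so the output is correct. Take $z$ from Lemma 4 if $L<1$, and from Proposition 1 otherwise. Put $\varrho=t_0\varepsilon/4=\varepsilon^3/(1024\Lambda)$. We show that whenever $\|h\|^2>\omega^2+\varepsilon$,
$$\langle h,x-z\rangle\ge\varrho\|h\|.\tag{4.6}$$

In case 1, Lemma 4 gives $\|\mu(x-z)-h\|\le\omega$. Hence
$$\mu\langle h,x-z\rangle\ge\|h\|(\|h\|-\omega)\ge\varepsilon\|h\|/3,$$
which implies (4.6). In the other two cases $\|h\|\le2$, so it suffices to prove $\langle h,x-z\rangle\ge t_0\varepsilon/2$.

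In case 2, put $\nu=(x-p)/t$. Identity (3.10) gives $\langle h,\nu\rangle>\varepsilon/2$, and (3.6) gives $\langle h,p-z\rangle\ge0$. Thus $\langle h,x-z\rangle\ge t_0\varepsilon/2$.

In case 3, $u$ is obtained from $p$ by one step of Algorithm 1. Put $s=\|p-u\|/\rho$. Estimates (4.4) and (4.5) require only $\rho\Lambda\le\varepsilon/32$. By (4.2) and (4.4), $s^2>\omega^2+\varepsilon/2$, so $\|w\|<\mu$ by (4.5). Hence (3.6) gives $\langle h,u-z\rangle\ge0$. Moreover,
$$\langle h,p-u\rangle\ge\rho(1-\rho L)s^2\ge3t_0,\qquad\langle h,x-p\rangle\ge-2t_0.$$
Adding the three inequalities gives $\langle h,x-z\rangle\ge t_0$.

The initial ball contains the ball of radius $\varrho$ about $z$. By (4.6), so does every later ellipsoid. After $k$ cuts we therefore have $\varrho^d\le(3/\mu)^de^{-k/(2d+2)}$, which gives the bound. ∎

## 5. LOWER BOUNDS FOR SOLVABLE PROBLEMS

Example 1 has no solution. We now show that assuming solvability does not lower the barrier.

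Suppose $\omega>0$. In this section we scale so that $M=1$ and $\max\{r,M/L\}=1$. Then
$$r\le1,\qquad L\ge1,\qquad\mu<1,\qquad\omega^2=1-\mu^2.$$
It is therefore enough to construct hard problems in $\mathcal V(\mu,1,1,1)$. Our lower bounds on the defect come from (3.3), and our solutions have residual zero, so the change in $\gamma$ has no effect. The value $\mu=0$ is also allowed.

The first construction hides a thin cone in a random direction, as in the lower bounds for computing the diameter of a convex body [5]. The additional point is that such a cone can close up a circle at almost no cost in prox-regularity.

Write the points of $\mathbb R^d$ as $(x,y)\in\mathbb R^2\times\mathbb R^{d-2}$. For $0<\delta<1$ and a unit vector $e\in\mathbb R^{d-2}$, put
$$C_e=\operatorname{conv}\big(\{y:\|y\|\le\delta\}\cup\{e\}\big),\qquad S_e=\{(x,y):\|x\|^2+\|y\|^2=1,\ y\in C_e\},$$
$$R=(1-\delta^2)^{-1/2},\qquad K_e=R\,S_e.$$

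**Proposition 3.** *The set $K_e$ is compact, contractible and uniformly $1$-prox-regular. Its only point with $x=0$ is $(0,Re)$.*

*Proof.* Compactness is clear. The only unit vector in $C_e$ is $e$, which proves the last assertion.

To contract $S_e$, move $y$ along $y_t=(1-t)y+te$, and rescale $x$ to length $\sqrt{1-\|y_t\|^2}$ without changing its direction. Keep $(0,e)$ fixed. This homotopy is continuous at $(0,e)$, because $y_t\to e$ uniformly in $t$ as $y\to e$.

It remains to prove that, for distinct $u,v\in S_e$ and $w\in N_{S_e}(u)$,
$$\langle w,v-u\rangle\le\tfrac R2\|w\|\|v-u\|^2.\tag{5.1}$$

First let $u=(x,y)$ with $y\ne e$. Write $y=(1-\lambda)y_0+\lambda e$ with $\|y_0\|\le\delta$ and $0\le\lambda<1$. Then $y=y_0+\frac\lambda{1-\lambda}(e-y)$. So $u$ is within distance $\delta$ of the closed convex cone $\mathbb R^2\times\mathbb R_+(e-y)$. Its projection $b_0$ onto this cone satisfies
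$$\langle b_0,u\rangle=\|b_0\|^2\ge1-\delta^2.$$
Put $b=b_0/\|b_0\|^2$. Then $\langle b,u\rangle=1$, $\|b\|\le R$, and $u+sb\in\mathbb R^2\times C_e$ for small $s\ge0$.

By the implicit function theorem there is a smooth function $s(t)$, with $s(0)=0$ and $s'(0)=\frac12\|v-u\|^2>0$, such that
$$c(t)=u+t(v-u)+s(t)b$$
has norm one. By convexity of $\mathbb R^2\times C_e$, we have $c(t)\in S_e$ for small $t\ge0$. Thus $v-u+\frac12\|v-u\|^2b$ is a velocity at $u$, and (5.1) follows.

Now let $u=(0,e)$ and $v=(x,y)$. For every unit vector $x_0\in\mathbb R^2$, the curve $(x_0\sin t,\,e\cos t)$ lies in $S_e$ for small $t\ge0$. So the first component of $w$ vanishes. The vector $e-y$ is a positive multiple of some $e-y_0$ with $\|y_0\|\le\delta$, and therefore makes an angle of at most $\arcsin\delta$ with $e$. Consequently,
$$\langle w,v-u\rangle\le\|w\|\|e-y\|\le R\|w\|\langle e-y,e\rangle=\tfrac R2\|w\|\|v-u\|^2.\qquad∎$$

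A *projection oracle* for $K$ accepts any point of $\mathbb R^d$ and returns one of its nearest points in $K$.

**Theorem 4.** *Let $0\le\mu<1$, $\omega^2=1-\mu^2$, $0<\varepsilon<\omega^2$ and $d\ge3$. Put*
$$\delta=\sqrt\varepsilon,\qquad\theta=\sqrt{\omega^2-\varepsilon},\qquad A(x,y)=(\mu x+\theta Jx,\ \mu y).$$

(a) *For every $e$, the problem $(A,K_e)$ belongs to $\mathcal V(\mu,1,1,1)$ and has exactly one solution.*

(b) *Consider a randomized algorithm that knows $A$ and the family $(K_e)$, and accesses the set through at most $N$ calls to a projection oracle. For some $e$ and some projection oracle for $K_e$, the probability that it returns $u\in K_e$ with $\Delta(u)^2<\omega^2-\varepsilon$ is at most*
$$(N+1)\exp\big(-\varepsilon(d-2)/2\big).$$

*Proof.* (a) The linear map $A$ is $\mu$-strongly monotone and has norm $\sqrt{\mu^2+\theta^2}=1/R\le1$. Hence $\|Au\|\le1$ on $K_e$. Rotation of $x$ preserves $K_e$, so (3.3) gives
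$$\Delta(x,y)\ge\theta\|x\|.\tag{5.2}$$
The only possible solution is therefore $u^*=(0,Re)$. Every point of $K_e$ is nearest to the origin, so $-Au^*=-\mu u^*\in N_{K_e}(u^*)$. Thus $u^*$ is a solution.

(b) Every $K_e$ contains the band
$$K_\circ=R\,\{(x,y):\|x\|^2+\|y\|^2=1,\ \|y\|\le\delta\}.$$
The first component of a point of $K_\circ$ has norm at least $1$. By (5.2), the defect is at least $\theta$ on $K_\circ$. Say that $q=(q_1,q_2)$ *detects* $e$ if $\langle q_2,e\rangle>\delta\|q_2\|$.

Suppose $q$ does not detect $e$. Then
$$\langle q_2,y\rangle\le\delta\|q_2\|\qquad\forall y\in C_e.\tag{5.3}$$
This has two consequences.

First, if $q\in K_e$, then $q\in K_\circ$. To see this, take $y=q_2/R$ in (5.3).

Second, $d_{K_e}(q)=d_{K_\circ}(q)$. Indeed, finding a nearest point in $K_e$ amounts to maximizing
$$\|q_1\|\sqrt{1-\|y\|^2}+\langle q_2,y\rangle$$
over $y\in C_e$. Replace $y$ by its projection onto the ray $\mathbb R_+q_2$. This decreases neither term, and by (5.3) the new vector has norm at most $\delta$.

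Fix a selection $\pi(q)\in P_{K_\circ}(q)$. Let the oracle for $K_e$ return $\pi(q)$ whenever $q$ does not detect $e$. By the second consequence, this is a valid answer.

Now fix the random choices of the algorithm and run it with the answers $\pi(q)$. Its queries and its output are at most $N+1$ points that do not depend on $e$. For uniformly random $e$, Lemma 2(c) bounds the probability that one of them detects $e$ by $(N+1)\exp(-\varepsilon(d-2)/2)$. If none does, the run on $K_e$ is the same run. Its output is then either outside $K_e$ or in $K_\circ$, and the algorithm fails. Averaging over the random choices proves (b). ∎

The operator in Theorem 4 is the gradient descent–ascent operator of the quadratic function
$$\tfrac\mu2(x_1^2+\|y\|^2)-\theta x_1x_2-\tfrac\mu2x_2^2,$$
which is minimized in $(x_1,y)$ and maximized in $x_2$. Thus the barrier already occurs for convex–concave quadratic problems with a joint nonconvex constraint.

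Our last result needs no oracle, and its feasible set is a sphere. The construction uses a cutoff that varies slowly on a logarithmic scale, in the spirit of John's almost isometric maps [13].

**Theorem 5.** *Fix $0\le\mu<1$ and $0\le\eta<\sqrt{1-\mu^2}$. To every Boolean formula $\Phi$ one can associate a problem $(A_\Phi,K)\in\mathcal V(\mu,1,1,1)$, where $K$ is the unit sphere in a space of dimension polynomial in the size of $\Phi$, with the following properties.*

(a) *At a rational point $u$ of the unit ball, $A_\Phi u$ can be computed to any given number of binary digits, in time polynomial in that number and in the sizes of $\Phi$ and $u$.*

(b) *If $\Phi$ is satisfiable, the problem has a solution. Otherwise $\Delta(u)>\eta$ for all $u\in K$.*

(c) *From any rational $u\in K$ with $\Delta(u)\le\eta$, a satisfying assignment can be computed in polynomial time.*

*In particular, finding a point with defect at most $\eta$ is NP-hard, even if a solution is promised.*

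*Proof.* **Construction.** Choose rational numbers $\mu'>\mu$ and $\theta>\eta$ with $\mu'^2+\theta^2<1$. Choose an integer $k\ge1$ such that $\beta=1/(k\log2)$ satisfies
$$2\beta\le\min\big\{\mu'-\mu,\ 1-\sqrt{\mu'^2+\theta^2}\big\}.\tag{5.4}$$
Put $\tau=2^{-k}$. Define $\chi(t)=(1+\beta\log t)_+$ for $0<t\le1$, and $\chi(0)=0$. Then $\chi=0$ on $[0,\tau]$ and $\chi(1)=1$. None of these choices depends on $\Phi$.

Let $\Phi$ have $n$ variables, and let $p$ be the least prime with $p\ge256n/\tau^6$. We work in $\mathbb C^{\mathbb F_p\times\mathbb F_p}$, regarded as a real Hilbert space of dimension $2p^2$.

For $\alpha\in\{0,1\}^n$, let $e_\alpha$ be $p^{-1/2}$ times the indicator of the graph of the polynomial $\sum_j\alpha_jX^{j-1}$ over $\mathbb F_p$. These are unit vectors, and the inner product of two distinct ones lies in $[0,n/p]$. Let $c_\alpha(u)$ be the Hermitian product of $u$ with $e_\alpha$, linear in $u$. For $\|u\|\le1$, define
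$$B_uh=\sum_{\alpha\text{ satisfies }\Phi}\chi(|c_\alpha(u)|)\,c_\alpha(h)\,e_\alpha,\qquad A_\Phi u=\mu'u+i\theta(u-B_uu).$$

**Membership in the class.** Let $I(u)=\{\alpha:|c_\alpha(u)|\ge\tau\}$. The Gram matrix of $(e_\alpha)_{\alpha\in I(u)}$ has norm at most $1+|I(u)|n/p$. Hence
$$|I(u)|\tau^2\le1+|I(u)|\,n/p\le1+|I(u)|\tau^2/2.$$
So $|I(u)|\le2/\tau^2$, and the Gram matrix has norm at most $2$. It follows that $B_u$ is Hermitian with $0\le B_u\le2I$. Thus $i(I-B_u)$ is skew-symmetric for the real inner product and has norm at most $1$.

The map $A_\Phi$ is Lipschitz on the unit ball. Along a segment with direction $h$, its derivative at almost every point $u$ is
$$\mu'h+i\theta(I-B_u)h-i\theta\sum_{\alpha\in I(u)}t_\alpha e_\alpha,\qquad|t_\alpha|\le\beta|c_\alpha(h)|.$$
The bound on $t_\alpha$ holds because $\chi(t)$ is $\beta$-Lipschitz as a function of $\log t$. Using the Gram bound twice,
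$$\Big\|\sum_{\alpha\in I(u)}t_\alpha e_\alpha\Big\|^2\le2\beta^2\sum_{\alpha\in I(u)}|c_\alpha(h)|^2\le4\beta^2\|h\|^2.$$
The derivative therefore has inner product at least $(\mu'-2\beta)\|h\|^2$ with $h$, and has norm at most $(\sqrt{\mu'^2+\theta^2}+2\beta)\|h\|$. Integrating along segments and using (5.4), we find that $A_\Phi$ is $\mu$-strongly monotone and $1$-Lipschitz on the unit ball. Since $A_\Phi0=0$, it is bounded there by $1$.

**Proof of (a).** Let $E$ be the set of coordinates at which $u$ has modulus at least $\tau/(2\sqrt p)$. Then $|E|\le4p/\tau^2$. Suppose $\alpha\in I(u)$, and let its graph meet $E$ in $m$ points. By the Cauchy–Schwarz inequality,
$$\tau\le|c_\alpha(u)|\le\tau/2+\sqrt{m/p}.$$
Hence $m\ge\tau^2p/4>\sqrt{n|E|}$, by the choice of $p$. Lemma 2(d) produces, in polynomial time, a list containing $I(u)$. Only satisfying assignments on this list contribute to $B_uu$, which proves (a).

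**Proof of (b) and (c).** If $\alpha$ satisfies $\Phi$, then $I(e_\alpha)=\{\alpha\}$, and so $A_\Phi e_\alpha=\mu'e_\alpha$. Since $-e_\alpha\in N_K(e_\alpha)$, the point $e_\alpha$ has residual zero.

Suppose instead that $u\in K$ and that $I(u)$ contains no satisfying assignment. Then $A_\Phi u=\mu'u+i\theta u$. Applying (3.3) to the curve $e^{-it}u$ gives $\Delta(u)\ge\theta>\eta$. This proves (b). It also shows that, when $\Delta(u)\le\eta$, the list computed in (a) contains a satisfying assignment. This proves (c). ∎

In Theorem 4 the set is contractible but is accessed through an oracle. In Theorem 5 it is explicit but solvability is a promise. We have not determined whether the same barrier holds on a single explicit contractible set in each dimension.

## REFERENCES

[1] I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, preprint, 2025.

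[2] K. Ball, An elementary introduction to modern convex geometry, in *Flavors of Geometry*, Cambridge University Press, 1997, 1–58.

[3] M. Bounkhel and B. R. Al-Senan, An iterative method for nonconvex equilibrium problems, *J. Inequal. Pure Appl. Math.* 7(2) (2006), Article 75.

[4] M. Bounkhel, L. Tadj and A. Hamdi, Iterative schemes to solve nonconvex variational problems, *J. Inequal. Pure Appl. Math.* 4(1) (2003), Article 14.

[5] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits, Deterministic and randomized polynomial-time approximation of radii, *Mathematika* 48 (2001), 63–105.

[6] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, 1998.

[7] F. H. Clarke, R. J. Stern and P. R. Wolenski, Proximal smoothness and the lower-$C^2$ property, *J. Convex Anal.* 2 (1995), 117–144.

[8] C. Daskalakis, S. Skoulakis and M. Zampetakis, The complexity of constrained min-max optimization, *Proc. STOC*, 2021, 1466–1478.

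[9] H. Debrunner and P. Flor, Ein Erweiterungssatz für monotone Mengen, *Arch. Math.* 15 (1964), 445–447.

[10] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[11] V. Guruswami and M. Sudan, Improved decoding of Reed–Solomon and algebraic-geometry codes, *IEEE Trans. Inform. Theory* 45 (1999), 1757–1767.

[12] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* 5 (1989), 379–416.

[13] F. John, Rotation and strain, *Comm. Pure Appl. Math.* 14 (1961), 391–413.

[14] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.* 22 (1934), 77–108; Hilbert space form in F. A. Valentine, *Amer. J. Math.* 67 (1945), 83–93.

[15] M. A. Noor, Multivalued regularized equilibrium problems, *J. Global Optim.* 35 (2006), 483–492.

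[16] R. A. Poliquin, R. T. Rockafellar and L. Thibault, Local differentiability of distance functions, *Trans. Amer. Math. Soc.* 352 (2000), 5231–5249.

[17] M. Sudan, Decoding of Reed Solomon codes beyond the error-correction bound, *J. Complexity* 13 (1997), 180–193.

[18] L. N. Wadippuli, I. Gudoshnikov and O. Makarenkov, Global asymptotic stability of nonconvex sweeping processes, *Discrete Contin. Dyn. Syst. Ser. B* 25 (2020), 1129–1139.

[19] *On regularized multivalued nonconvex equilibrium problems* (the source paper, cited by its running title).
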